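\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\HSW}{\mathrm{H2SW}}

\title{Metricity of Hierarchical Hybrid Sliced Wasserstein:\\ A Short Proof by Exchanging Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hierarchical Hybrid Sliced Wasserstein (H2SW) distance of Nguyen and Ho compares joint distributions whose marginals live on different domains. Its main guarantee is that it is a metric whenever the Generalized Radon Transform (GRT) on each domain is injective. The existing proof factors the slicing operator into three partial transforms, and it needs both multivariate Fourier uniqueness and the injectivity of the planar Radon Transform. We give a proof that uses none of these. Two different distributions disagree on a rectangle. We exchange the indicator of each side for a complex exponential of a slice, and the product of the two exponentials detects an H2SW slice on which the distributions differ. Beyond basic measure theory, this uses only Fourier uniqueness on the real line. The argument needs no densities, and it applies to any number of marginals.
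\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Wasserstein distance~\cite{villani} is costly in high dimension but cheap on the line. The sliced Wasserstein distance~\cite{bonneel} exploits this by averaging over linear projections, and the generalized sliced Wasserstein distance~\cite{kolouri} admits non-linear projections through the Generalized Radon Transform (GRT). For distances of this kind, the only metric axiom that takes work is the identity of indiscernibles: the slices must determine the distribution.

For distributions on a product of two domains, Nguyen and Ho~\cite{nguyenho} project each coordinate with its own defining function and then take a random linear combination of the results. They call this operator the Hierarchical Hybrid Radon Transform (HHRT), and the resulting distance Hierarchical Hybrid Sliced Wasserstein (H2SW). Their main theorem~\cite[Theorem~1]{nguyenho} states that H2SW is a metric when both defining functions have an injective GRT.

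Their proof has several layers. It introduces a Partial Generalized Radon Transform (PGRT) and proves it injective, using a Fourier transform in one block of variables and then Fourier uniqueness on the joint space. A calculation with Dirac deltas writes HHRT as two PGRTs followed by a Partial Radon Transform (PRT). Finally, the injectivity of PRT, which is that of the planar Radon Transform, is quoted. These steps are carried out for integrable functions, whereas the theorem concerns all distributions. Later work reuses this composition argument~\cite{sotdd} or treats a particular product space~\cite{mixsw}. We know of no other proof of the general theorem.

\textbf{Contribution:} We replace these layers by one elementary step.
\begin{enumerate}
\item We show that if a product of two test functions distinguishes two distributions, then either factor can be exchanged for a complex exponential of a slice. Doing this twice proves the theorem. The proof merges two classical ideas: varying one factor of a test function at a time~\cite{ek}, and reading a characteristic function along rays~\cite{cw}. It invokes neither of the corresponding theorems.
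\item Independently of that proof, we check that nothing is lost in the statement. Our hypothesis is necessary for the conclusion, and it holds for the linear, circular, and odd polynomial defining functions considered in~\cite{nguyenho}.
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:preliminaries} fixes the definitions. Section~\ref{sec:metricity} states the exchange step and the theorem, and Section~\ref{sec:conclusion} concludes. The entire proof of the theorem is in Appendices~\ref{proof:exchange} and~\ref{proof:metricity}. The remaining appendices concern the hypothesis, extensions, and related works.

\section{Preliminaries}
\label{sec:preliminaries}

\textbf{Wasserstein distance.} We write $\Pc(\R^d)$ for the Borel probability measures on $\R^d$ and $f\sharp\alpha$ for the push-forward of $\alpha$ by $f$. Given $p\geq1$ and a ground metric $c$ on $\R$, let
\[
\W_p^p(\alpha,\beta;c)=\inf_{\pi}\int c(x,y)^p\,d\pi(x,y),\qquad \alpha,\beta\in\Pc(\R),
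\]
where $\pi$ runs over the couplings of $\alpha$ and $\beta$. As in~\cite{nguyenho}, we start from the metric axioms for $\W_p(\cdot,\cdot;c)$ on $\Pc(\R)$ (see~\cite[Chapter~6]{villani}), and a ground metric is understood to be one for which they hold. No moments are assumed, so distances may take the value $+\infty$.

\textbf{Generalized Radon Transform.} Let $\Omega$ be a parameter set carrying a probability measure $\U(\Omega)$, in practice the uniform one. A \emph{defining function} here is any jointly measurable $g:\R^d\times\Omega\to\R$, and we put $g^\theta=g(\cdot,\theta)$. The GRT of $\alpha\in\Pc(\R^d)$ is the family of slices $(g^\theta\sharp\alpha)_{\theta\in\Omega}$. When $\alpha$ has a density $f$, the slice is customarily written $(\mathcal{GR}f)(t,\theta)=\int f(x)\delta(t-g(x,\theta))\,dx$.

\begin{definition}[Injectivity]
\label{def:injective}
The GRT of $g$ is \emph{injective} if, for all $\alpha,\beta\in\Pc(\R^d)$,
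\[
g^\theta\sharp\alpha=g^\theta\sharp\beta\ \text{ for almost every }\theta\quad\Longrightarrow\quad\alpha=\beta.
\]
It is \emph{injective on densities} if this holds for all $\alpha,\beta$ with Lebesgue densities.
\end{definition}

In~\cite{nguyenho} the transforms are defined on $\mathbb{L}_1$ and also applied to discrete distributions, so we treat both notions. When $\Omega$ is a sphere and $g$ is continuous in $\theta$, ``almost every'' can be replaced by ``every'', because $\int e^{isg^\theta}d(\alpha-\beta)$ is continuous in $\theta$ for each $s\in\R$.

\textbf{Hierarchical Hybrid Sliced Wasserstein distance.} Let $g_k:\R^{d_k}\times\Omega_k\to\R$, $k=1,2$, be defining functions, and let $\Sph$ be the unit circle. The HHRT slices of a distribution on $\R^{d_1}\times\R^{d_2}$ are its push-forwards by the maps
\[
h_{\theta_1,\theta_2,\psi}(x_1,x_2)=\psi_1g_1(x_1,\theta_1)+\psi_2g_2(x_2,\theta_2),\qquad\psi=(\psi_1,\psi_2)\in\Sph.
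\]
The distance of~\cite[Definition~3]{nguyenho} is
\begin{equation}
\label{eq:H2SW}
\HSW_p^p(\mu,\nu;c,g_1,g_2)=\mathbb{E}\big[\W_p^p(h_{\theta_1,\theta_2,\psi}\sharp\mu,\,h_{\theta_1,\theta_2,\psi}\sharp\nu;c)\big],
\end{equation}
where $(\theta_1,\theta_2,\psi)\sim\U(\Omega_1)\otimes\U(\Omega_2)\otimes\U(\Sph)$. As there, the definition presupposes that the integrand is measurable.

\textbf{Two standard facts.} Two probability measures on a product space coincide if they agree on all measurable rectangles. A complex measure $\gamma$ on $\R$ is zero if $\int e^{ist}d\gamma(t)=0$ for all $s\in\R$.

\section{Metricity of Hierarchical Hybrid Sliced Wasserstein}
\label{sec:metricity}

We begin with the exchange step, and then state the theorem that follows from it.

\subsection{Exchanging Test Functions}

Fix $\mu,\nu\in\Pc(\R^{d_1}\times\R^{d_2})$. For bounded Borel functions $\varphi_k:\R^{d_k}\to\mathbb{C}$, put
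\[
I(\varphi_1,\varphi_2)=\int\varphi_1(x_1)\varphi_2(x_2)\,d(\mu-\nu)(x_1,x_2).
\]

\begin{proposition}[Exchange]
\label{prop:exchange}
Suppose that the GRT of $g_1$ is injective and that $I(\varphi_1,\varphi_2)\neq0$. Then for each $\theta_1$ in a non-null subset of $\Omega_1$ there is $s_1\in\R$ with
\[
I\big(e^{is_1g_1^{\theta_1}},\varphi_2\big)\neq0.
\]
If the first marginals of $\mu$ and $\nu$ have densities, injectivity on densities suffices. The same statements hold with the two coordinates interchanged.
\end{proposition}

Appendix~\ref{proof:exchange} contains the proof. The point is that $I(\cdot,\varphi_2)$ is a nonzero measure on $\R^{d_1}$, to which the hypothesis on $g_1$ can be applied.

\subsection{Topological Properties}

\begin{theorem}[{\cite[Theorem~1]{nguyenho}}]
\label{theo:metricity}
Let $p\geq1$, let $c$ be a ground metric, and let $g_1,g_2$ have injective GRTs. Then $\HSW_p(\cdot,\cdot;c,g_1,g_2)$ is a metric on $\Pc(\R^{d_1}\times\R^{d_2})$: it is non-negative and symmetric, obeys the triangle inequality, and vanishes exactly when its arguments are equal.

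If the GRTs are only assumed injective on densities, the same holds on the set of distributions whose two marginals have densities.
\end{theorem}

We prove this in Appendix~\ref{proof:metricity}. Starting from a rectangle $A_1\times A_2$ on which $\mu$ and $\nu$ differ, two exchanges produce the test functions
\[
\mathbf{1}_{A_1}\otimes\mathbf{1}_{A_2}\ \longrightarrow\ e^{is_1g_1^{\theta_1}}\otimes\mathbf{1}_{A_2}\ \longrightarrow\ e^{is_1g_1^{\theta_1}}\otimes e^{is_2g_2^{\theta_2}}=e^{ith_{\theta_1,\theta_2,\psi}},
\]
where $(s_1,s_2)=t\psi$. The last one computes the characteristic function of an HHRT slice.

\textbf{Strength of the statement.} The next two results play no part in the proof of Theorem~\ref{theo:metricity}. The first shows that its hypothesis cannot be weakened.

\begin{proposition}
\label{prop:necessity}
(i) If $\HSW_p(\cdot,\cdot;c,g_1,g_2)$ is a metric on $\Pc(\R^{d_1}\times\R^{d_2})$, then both GRTs are injective.

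(ii) There is a defining function on $\R^2$, with $\Omega=\Sph$, whose GRT is injective on densities but not injective. It satisfies the regularity conditions H1--H4 of~\cite{kolouri}.
\end{proposition}

The proof is in Appendix~\ref{proof:necessity}. Thus, if the hypothesis of~\cite[Theorem~1]{nguyenho} is read as injectivity on $\mathbb{L}_1$ alone, some restriction on the distributions is unavoidable. The second part of Theorem~\ref{theo:metricity} then covers every distribution with a joint density, which is the setting of the injectivity proofs in~\cite{nguyenho}. For the usual defining functions, no restriction is needed.

\begin{proposition}
\label{prop:examples}
With $\theta$ uniform on the unit sphere of the appropriate dimension, the GRT is injective for the linear function $\langle x,\theta\rangle$, for the homogeneous polynomial $\sum_{|\kappa|=m}\theta_\kappa x^\kappa$ of odd degree $m$, and for the circular function $\|x-r\theta\|_2$ with $r>0$.
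\end{proposition}

These facts are known, and~\cite{nguyenho} takes them from the literature. As they are often stated only for functions, Appendix~\ref{proof:examples} verifies them for measures.

\section{Conclusion}
\label{sec:conclusion}

The metricity of H2SW follows from one exchange of test functions per marginal and the identity $e^ae^b=e^{a+b}$. The partial transforms, the factorization of HHRT, and the injectivity of the planar Radon Transform can all be omitted. Because the argument tests measures directly, it includes the empirical distributions on which H2SW is computed in practice.

\clearpage
\appendix

\begin{center}
{\Large\bf Supplement to ``Metricity of Hierarchical Hybrid Sliced Wasserstein''}
\end{center}

Appendix~\ref{sec:proofs} holds the proofs, Appendix~\ref{sec:additional} two extensions, and Appendix~\ref{sec:related} the comparison with earlier arguments.

\section{Proofs}
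\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:exchange}}
\label{proof:exchange}

The complex measure $\tau(A)=I(\mathbf{1}_A,\varphi_2)$ on $\R^{d_1}$ satisfies $\int\varphi\,d\tau=I(\varphi,\varphi_2)$ for all bounded Borel $\varphi$. In particular, $\tau\neq0$.

If the conclusion fails, then for almost every $\theta_1$ the measure $g_1^{\theta_1}\sharp\tau$ on $\R$ has zero Fourier transform, and so is zero. The positive and negative parts of $\operatorname{Re}\tau$ then have the same slices almost everywhere, and hence the same mass. If this mass is not zero, we divide by it and apply injectivity. In either case the two parts are equal, so $\operatorname{Re}\tau=0$. Likewise $\operatorname{Im}\tau=0$, a contradiction.

If the first marginals of $\mu$ and $\nu$ have densities, then $\tau$ vanishes on Lebesgue null sets, so injectivity was applied only to densities. The two coordinates play symmetric roles. \qed

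\subsection{Proof of Theorem~\ref{theo:metricity}}
\label{proof:metricity}

\textbf{Non-negativity, symmetry, and triangle inequality.} By~\eqref{eq:H2SW}, $\HSW_p(\mu,\nu)$ is the $L^p$ norm of the function
\[
D_{\mu,\nu}(\theta_1,\theta_2,\psi)=\W_p(h_{\theta_1,\theta_2,\psi}\sharp\mu,\,h_{\theta_1,\theta_2,\psi}\sharp\nu;c).
\]
Pointwise, $D_{\mu,\mu}=0$ and $0\leq D_{\mu,\nu}=D_{\nu,\mu}\leq D_{\mu,\eta}+D_{\eta,\nu}$ for any third distribution $\eta$. These relations pass to $L^p$ norms, the last by Minkowski's inequality.

\textbf{Identity of indiscernibles.} Let $\mu\neq\nu$, and choose a rectangle with $I(\mathbf{1}_{A_1},\mathbf{1}_{A_2})\neq0$. Apply Proposition~\ref{prop:exchange} to the first factor and then to the second. We obtain a non-null set of $\theta_1$, and for each of them a non-null set of $\theta_2$, such that
\[
I\big(e^{is_1g_1^{\theta_1}},e^{is_2g_2^{\theta_2}}\big)\neq0\quad\text{for some }(s_1,s_2)\in\R^2.
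\]
Writing $(s_1,s_2)=t\psi$ with $t\geq0$ and $\psi\in\Sph$, this reads
\[
\int e^{ith_{\theta_1,\theta_2,\psi}}\,d\mu\neq\int e^{ith_{\theta_1,\theta_2,\psi}}\,d\nu.
\]
Both sides are continuous in $\psi$ by dominated convergence, so they differ on an open arc. On that arc the slices of $\mu$ and $\nu$ differ, that is, $D_{\mu,\nu}>0$. Integrating $D_{\mu,\nu}^p$ over $\psi$, then $\theta_2$, then $\theta_1$ gives $\HSW_p(\mu,\nu)>0$ by Tonelli's theorem. This proves both parts of the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:necessity}}
\label{proof:necessity}

(i) Suppose $g_1^{\theta_1}\sharp\alpha=g_1^{\theta_1}\sharp\beta$ for almost every $\theta_1$. The HHRT slices of $\alpha\otimes\delta_0$ and $\beta\otimes\delta_0$ are the images of these two measures under the same map $t\mapsto\psi_1t+\psi_2g_2(0,\theta_2)$. Hence $\HSW_p(\alpha\otimes\delta_0,\beta\otimes\delta_0)=0$, and $\alpha=\beta$. The case of $g_2$ is symmetric.

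(ii) Conditions H1--H4 ask that $g$ be smooth on $\R^2\times(\R^2\setminus\{0\})$, that $g(x,\lambda\theta)=\lambda g(x,\theta)$ for $\lambda\neq0$, that $\nabla_xg\neq0$, and that $\det(\partial_x\partial_\theta g)>0$. We construct $g$ for $x=(u,v)$ in $Q=(-1,1)\times(-4,4)$. Composing with an orientation-preserving diffeomorphism $\R^2\to Q$ then gives the example.

Identify $\R^2$ with $\mathbb{C}$. Fix a smooth $\pi$-periodic $\chi:\R\to[0,1]$ that equals $0$ on one open interval and $1$ on another. For a large odd integer $k$, set
\[
\Phi_a(u,v)=\exp(ue^{av}+iv),\qquad g(x,\rho e^{i\omega})=\rho\operatorname{Re}\big(e^{-ik\omega}\Phi_{\chi(\omega)}(x)\big)\quad(\rho>0).
\]
Since $\Phi_a(0,\pm\pi)=-1$ for every $a$, the Dirac masses at $(0,\pi)$ and $(0,-\pi)$ have the same slices. So the GRT is not injective.

\textbf{Regularity.} The function $g$ is smooth, and it is homogeneous because $k$ is odd and $\chi$ is $\pi$-periodic. Put $G(x,\omega)=g(x,e^{i\omega})$. In the polar frame, $\nabla_\theta g$ has components $(G,\partial_\omega G)$. Therefore
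\[
\det(\partial_x\partial_\theta g)=\det(\nabla_xG,\nabla_x\partial_\omega G)=k\det D\Phi_{\chi(\omega)}+O(1),
\]
with an error bounded uniformly in $x$, $\omega$, and $k$. The Jacobian $\det D\Phi_a=e^{av}|\Phi_a|^2$ has a positive lower bound for $x\in Q$ and $a\in[0,1]$. So the determinant is positive for large $k$, which also forces $\nabla_xg\neq0$.

\textbf{Injectivity on densities.} Let $\tau$ be the difference of two distributions with densities and equal slices, and let $a\in\{0,1\}$. For large $k$, the direction $e^{ik\omega}$ runs through the whole circle while $\chi(\omega)=a$. So all linear slices of $\Phi_a\sharp\tau$ vanish, and $\Phi_a\sharp\tau=0$ by the linear case of Proposition~\ref{prop:examples}.

Let $\tau_1$ and $\tau_2$ be the restrictions of $\tau$ to $\{v<0\}$ and $\{v\geq0\}$. The map $\Phi_a$ is a homeomorphism onto its image on each of these halves of $Q$, as $4<2\pi$. Taking total variations in $\Phi_a\sharp\tau_1=-\Phi_a\sharp\tau_2$ thus gives $\Phi_a\sharp|\tau_1|=\Phi_a\sharp|\tau_2|$. Integrate $z\mapsto\big|\log|z|\big|$ and subtract the case $a=0$ from the case $a=1$:
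\[
\int|u|(e^v-1)\,d|\tau_1|=\int|u|(e^v-1)\,d|\tau_2|.
\]
The left side is at most zero and the right side is at least zero, so both vanish. Hence $\tau$ is carried by the Lebesgue null set $\{uv=0\}$, and $\tau=0$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
\label{proof:examples}

Let $\alpha,\beta\in\Pc(\R^d)$ have equal slices for almost every $\theta$, and hence for every $\theta$. Put $\tau=\alpha-\beta$ and $\widehat\tau(\xi)=\int e^{i\langle\xi,x\rangle}d\tau(x)$.

\textbf{Linear.} We have $\widehat\tau(s\theta)=\int e^{isg^\theta}d\tau=0$ for all $s$ and $\theta$. So $\tau=0$ by Fourier uniqueness on $\R^d$. This is the argument of~\cite{cw}.

\textbf{Polynomial.} Here $g(x,\theta)=\langle M(x),\theta\rangle$ with $M(x)=(x^\kappa)_{|\kappa|=m}$, so $M\sharp\alpha=M\sharp\beta$ by the linear case. As $m$ is odd, taking $m$-th roots of the coordinates $x_j^m$ gives a continuous left inverse of $M$. Hence $\alpha=\beta$. Injective feature maps are used in this way in~\cite{chen}.

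\textbf{Circular.} The result for $L^p$ functions with $p\leq 2d/(d-1)$ is due to~\cite{abk}. We use the known idea of exploiting the Dirichlet problem in the ball $B=\{\|z\|_2<r\}$ (see~\cite{kk}). For $\lambda>0$, with $d\omega$ the uniform distribution on $\Sph^{d-1}$, put
\[
w_\lambda(z)=\int e^{-i\lambda\langle\omega,z\rangle}\,\widehat\tau(\lambda\omega)\,d\omega=\int\Big(\int e^{i\lambda\langle\omega,x-z\rangle}d\omega\Big)d\tau(x).
\]
By the first expression, $w_\lambda$ is real analytic and $\Delta w_\lambda=-\lambda^2w_\lambda$. In the second, the inner integral is a bounded function of $\|x-z\|_2$, so $w_\lambda=0$ on $\partial B$. By Green's identity, the $w_\lambda$ are pairwise orthogonal in $L^2(B)$. This space is separable, so all but countably many $w_\lambda$ vanish on $B$, and hence on $\R^d$ by analyticity. For those $\lambda$, Fourier uniqueness shows that the measure $\widehat\tau(\lambda\omega)\,d\omega$ is zero. The continuous function $\widehat\tau$ therefore vanishes on a dense set, and $\tau=0$. \qed

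\section{Additional Materials}
\label{sec:additional}

\textbf{More than two marginals.} The version of H2SW with $K$ marginals in~\cite[Appendix~B]{nguyenho} slices by $\sum_{k=1}^K\psi_kg_k(x_k,\theta_k)$, with $\psi$ uniform on $\Sph^{K-1}$. Start from a box on which $\mu$ and $\nu$ differ. Apply Proposition~\ref{prop:exchange} to each coordinate in turn, treating all the others together as the second factor. Then write $(s_1,\ldots,s_K)=t\psi$ and finish as in Appendix~\ref{proof:metricity}, with an open cap in place of the arc.

\textbf{Other domains.} Except in the statements about densities, Appendices~\ref{proof:exchange} and~\ref{proof:metricity} use only the measurable structure of $\R^{d_1}$ and $\R^{d_2}$. The first part of Theorem~\ref{theo:metricity} therefore holds on any product of measurable spaces, with injectivity required only for distributions on those spaces.

\section{Related Works}
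\label{sec:related}

\textbf{Exchange and partial transforms.} The theorem is due to Nguyen and Ho~\cite{nguyenho}, who also use the hypothesis on one marginal at a time. They retain the other variable as an argument of a new transform, which must then be shown injective and composed with further transforms. Proposition~\ref{prop:exchange} integrates that variable against a single test function, so no new transform arises. Our treatment of the other three axioms is the usual one~\cite{kolouri,nguyenho}. Proposition~\ref{prop:necessity}(i) parallels the necessity of injectivity for the generalized sliced Wasserstein distance~\cite[Proposition~1]{kolouri}.

\textbf{Exchange and separating classes.} Freezing one factor to obtain a measure in the other is the classical way to show that products of separating classes are separating~\cite[Chapter~3, Proposition~4.6]{ek}. Related tensorization results are known for distance covariance~\cite{lyons} and for kernels~\cite{szabo}. This is the closest earlier idea to Proposition~\ref{prop:exchange}. The classical statement concerns fixed classes of functions, whereas here the admissible $\theta_2$ may depend on $\theta_1$. Following one nonzero integral through the two exchanges handles this dependence with no continuity assumption on $g_1$ or $g_2$.

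\textbf{Exchange and the Cram\'er--Wold theorem.} The substitution $(s_1,s_2)=t\psi$ is the device of Cram\'er and Wold~\cite{cw}. Their theorem in the plane is the case $d_1=d_2=1$, $g_k(x,\theta)=x$ of Theorem~\ref{theo:metricity}. In~\cite{nguyenho} it is an input, through the injectivity of PRT. Here it follows from the proof, which assumes Fourier uniqueness only on the line.

\end{document}
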